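# The Price of Convex Local Models in Time-Varying Optimization with Human Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an architecture of Ospina, Simonetto and Dall'Anese, each of the $N$ users of a shared system fits a convex cost model to $p$ noisy ratings, and the system minimizes the sum of the models under time-varying network conditions. This paper asks whether the model errors average out as $N$ grows. For smooth, strongly convex costs on $\mathbb R^d$, a regret per step of order $(Np)^{-2/(d+4)}$ is attainable if convexity is imposed after averaging. We prove that if it is imposed on each model and $d\ge2$, the minimax regret has order $p^{-2/(d+4)}$ for every $N$, whatever the estimators and the rating points. For $d=1$ and large $N$, models with curvature at most $\kappa$ have minimax regret of order $(p\kappa)^{-2/5}+p^{-1/2}$, which we attain with a randomized algorithm. The proof also shows that, for $d\ge2$, every convex-valued regression estimator has a worst-case bias of the order of the minimax risk, however large its variance.

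## I. Introduction

We study a system, such as the climate control of a room, whose input affects many people with unknown preferences. In the method of [1], each user learns a cost model from his or her own ratings, using a shape-constrained Gaussian process (GP) [2]. A primal-dual iteration then tracks the minimizer of the sum of the models. Local learning keeps the ratings private, and the shape constraint supplies the convexity that the iteration needs. The regret bound of [1] is expressed through the gradient error of the models, and that work points to the lower regression error of constrained GPs as a further benefit.

The decision, however, depends only on the *sum* of the models, and $N$ users together provide $N$ times as many ratings as one. This suggests a question: *if every local model must be convex, how many users is a crowd worth?*

The failure of a particular estimator would not settle the matter. Users could undersmooth, divide the domain among themselves, or report models that are individually very inaccurate but correct on average. We determine what can be gained by all such strategies. The answer depends on the dimension of the input.

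*Contributions.*

C1) For inputs of dimension $d\ge2$, a crowd of any size is worth a constant number of users (Theorem 1). This remains true if the models may be nonconvex by a fixed amount.

C2) For $d=1$, a large crowd is worth $\min\{\kappa,p^{1/4}\}$ users, up to constants, where $\kappa$ bounds the curvature of the models (Theorem 2). Under the two-sided curvature constraint of [1], there is again no gain.

C3) Multivariate convex regression cannot be debiased within the class of convex functions (Theorem 3).

The upper and lower bounds match without logarithmic factors.

*Prior works.* Convex local preference models also appear in [3], in parametric form. Without shape constraints, averages of suitably undersmoothed kernel or GP estimators attain the pooled rate [4], [5]. Lower bounds for all distributed estimators are known under communication constraints [6]. Here, communication is unlimited.

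The closest work is that of Banerjee, Durot and Sen [7]. They average inverse isotonic least-squares estimators in one dimension and show that the maximal risk, relative to the pooled rate, diverges with the number of subsamples. The remedy of averaging first and imposing the shape afterwards is developed in [8]. The risk and bias of multivariate convex least squares are studied in [9], [10]. Those results concern specific estimators, whereas ours give the exact rate over all convex-valued ones.

The lower bounds of [11], [12] show that a small bias forces a large variance. That does not exclude a gain from averaging. The nonexistence of unbiased constrained estimators is studied in [13], [14]. We are not aware of a previous sharp bias bound for convex-valued estimators with unrestricted variance.

Several ingredients are borrowed. The pooled rate is classical [15]. We use Assouad's hypercube, and the Gibbs variational inequality as in [16]. Lemma 1 uses the partial Legendre transform from Monge–Ampère theory, and is motivated by the rank-one structure of singular derivatives [17]. The scalar algorithm uses the Kiefer–Wolfowitz method [18] and the one-dimensional case of an inequality of Loeper [19].

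Section II defines the problem and Section III gives the algorithms. Section IV states and proves the results, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $[x]^+=\max\{x,0\}$. A function $f$ has *curvature in* $[\alpha,\kappa]$ if $f-\frac\alpha2\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-f$ are convex. The second condition is dropped if $\kappa=\infty$.

## II. Problem Statement

Fix $0<\gamma<L$. Let $\mathcal U$ be the class of functions $U:\mathbb R^d\to\mathbb R$ with curvature in $[\gamma,L]$, $|U(0)|\le1$ and $\|\nabla U(0)\|\le\gamma/2$. User $n$ has an unknown cost $U_n\in\mathcal U$, and $F=\frac1N\sum_nU_n$. Let $\mathcal X$ and $\mathcal P$ be the closed balls of radii $1$ and $\gamma/2$ centered at the origin. At time $t$, the system should solve

$$\min_{x\in\mathcal X}\ F(x)-(\nu^t)^\top x,\tag{1}$$

where the known price $\nu^t\in\mathcal P$ represents the rest of the network. In the format of [1], this corresponds to a second system with known linear cost $x_0$ and the time-varying coupling constraint $x_0+(\nu^t)^\top x\ge0$. The solution is $x^*(\nu^t)$, where $x^*(\nu)=(\nabla F)^{-1}(\nu)\in\mathcal X$.

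***Example*** *(Shared room).* The occupants of a room rate its temperature, or its temperature and ventilation, while the price of energy changes. These are the cases $d=1$ and $d=2$. □

A rating of user $n$ at a point $x_{n,i}\in\mathbb R^d$ is

$$z_{n,i}=U_n(x_{n,i})+\varepsilon_{n,i},\qquad i=1,\dots,p.$$

In a **local scheme**, the users share a random seed, which may include independent private components. User $n$ chooses each $x_{n,i}$ from the seed and his or her earlier ratings. The user then computes a continuous model $\hat U_n:\mathcal X\to\mathbb R$ from the seed and these $p$ ratings. The rules are arbitrary measurable maps and may depend on $n$ and $N$. The system applies a measurable selection

$$\hat x(\nu)\in\arg\min_{x\in\mathcal X}\ \hat F(x)-\nu^\top x,\qquad \hat F=\frac1N\sum_{n=1}^N\hat U_n.\tag{2}$$

Thus we grant the system an exact solution of the problem that the primal-dual iteration tracks, and measure only the loss due to learning.

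## III. Distributed Algorithms

### A. Projection before or after averaging

Let the rating points be independent and uniform on the ball $B_2$ of radius $2$. Let $\mathcal K$ be a smooth, even probability density supported in the unit ball. For $0<h\le1$, put

$$\tilde U_n(x)=\frac{\operatorname{vol}(B_2)}{p\,h^d}\sum_{i=1}^pz_{n,i}\,\mathcal K\Big(\frac{x-x_{n,i}}h\Big).\tag{3}$$

Let $\Pi$ be the $L^2(\mathcal X)$ projection onto the compact convex set $\{\nabla U|_{\mathcal X}:U\in\mathcal U\}$. It can be applied in two ways.

- *Project, then average:* take $\nabla\hat U_n=\Pi\nabla\tilde U_n$, with $h=p^{-1/(d+4)}$. This is a local scheme whose models have curvature in $[\gamma,L]$.
- *Average, then project:* minimize in (2) the function defined by $\nabla\hat F=\Pi\big(\frac1N\sum_n\nabla\tilde U_n\big)$, with $h=(Np)^{-1/(d+4)}$. The system needs only the sum of the $\tilde U_n$, but these functions are not convex.

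### B. Learning at random prices

For $d=1$, a user can locate a few points of the curve $U_n'$ accurately and put all the excess curvature of the model near those points. Let $\mu=\gamma/2$, $L\le\kappa<\infty$, and $W_n(x)=U_n(x)-\mu x^2/2$. A rating of $U_n$ yields a noisy value of $W_n$.

---

**Algorithm 1:** Convex model from random prices (at user $n$)

**Initialize:** $J=\lceil(p/\kappa^4)^{1/5}\rceil$, $\;w=2L/(J(\kappa-\mu))$, $\;R_0=1+L/\mu$.

1. Draw a private $u$ uniformly from $[0,1]$. Set $\tau_j=-L+2L(j-u)/J$ for $j=1,\dots,J$.
2. For each $j$, start at $y_1=0$ and perform $\lfloor p/(2J)\rfloor$ steps
$$y_{i+1}=\operatorname{proj}_{[-R_0,R_0]}\{y_i-g_i/(\mu i)\}.$$
Here $g_i$ is the noisy difference quotient of $W_n(y)-\tau_jy$ between the points $y_i\pm i^{-1/4}$. Call the last iterate $\hat\xi_j$.
3. Let $\eta$ be the Euclidean projection of $(\hat\xi_j)_{j\le J}$ onto $\{\eta:\eta_{j+1}-\eta_j\ge w\text{ for all }j<J\}$.
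4. Return a function with derivative
$$\hat U_n'(x)=\mu x-L+\frac{2L}J\sum_{j=1}^J\min\Big\{1,\frac{[x-\eta_j]^+}w\Big\}.\tag{4}$$

---

If $p<2J$, which happens only for $p$ below a constant, the user returns $\mu x^2/2$. The ramps in (4) do not overlap and have slope $\kappa-\mu$, so the model has curvature in $[\gamma/2,\kappa]$.

**Remark 1.** For $J=1$ and large $\kappa$, the model is nearly $\mu x^2/2+L|x-\eta_1|$. This is a poor estimate of $U_n$, but its expected derivative is accurate.

## IV. Performance Analysis

**Assumption 1.** The noises $\varepsilon_{n,i}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$, and are independent of the seed.

**Assumption 2.** Each $\nu^t$ is uniform on $\mathcal P$ and independent of the seed and the ratings.

The dependence between prices at different times is arbitrary, so they may vary slowly.

Fix a tolerance $\rho\ge0$ for nonconvexity. Positive constants $c,C$ may change from line to line and depend only on $d,\gamma,L,\sigma,\rho$.

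### A. Dynamic Regret

Define

$$r(\nu)=F(\hat x(\nu))-F(x^*(\nu))-\nu^\top\big(\hat x(\nu)-x^*(\nu)\big),\qquad \mathcal L=\frac1{\operatorname{vol}(\mathcal P)}\int_{\mathcal P}r(\nu)\,d\nu .$$

The dynamic regret per user, $\mathrm{Reg}_T=\sum_{t\le T}r(\nu^t)$, satisfies $\mathbb E\,\mathrm{Reg}_T=T\,\mathbb E\mathcal L$. Set

$$\mathcal R_{[\alpha,\kappa]}(N,p)=\inf\ \sup_{U_1,\dots,U_N\in\mathcal U}\ \mathbb E\mathcal L,$$

where the infimum is over local schemes whose models have curvature in $[\alpha,\kappa]$. We first record the classical benchmark.

**Proposition 1.** *Let Assumptions 1–2 hold. For all $d,N,p\ge1$, averaging and then projecting gives $\mathbb E\mathcal L\le C(Np)^{-2/(d+4)}$. Projecting and then averaging gives $\mathbb E\mathcal L\le Cp^{-2/(d+4)}$.*

**Theorem 1.** *Let Assumptions 1–2 hold and let $d\ge2$. For all $N,p\ge1$,*

$$c\,p^{-2/(d+4)}\le\mathcal R_{[-\rho,\infty]}(N,p)\le\mathcal R_{[\gamma,L]}(N,p)\le C\,p^{-2/(d+4)}.$$

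**Theorem 2.** *Let Assumptions 1–2 hold and let $d=1$. For all $N,p\ge1$ and $\kappa\in[L,\infty]$,*

$$c\big((p\kappa)^{-2/5}+p^{-1/2}\big)\le\mathcal R_{[-\rho,\kappa]}(N,p)\le\mathcal R_{[\gamma/2,\kappa]}(N,p)\le C\big((p\kappa)^{-2/5}+p^{-1/2}+N^{-1}\big).$$

Both lower bounds hold even if all users are known to have the same cost. Three regimes follow.

- *The curvature constraint of* [1]. For $d=1$, Theorem 2 and Proposition 1 give $\mathcal R_{[\gamma,L]}\asymp p^{-2/5}$ for every $N$. This covers the posterior mean under any prior supported on functions with curvature in $[\gamma,L]$. Moving the constraint from the users to the system gains a factor $N^{2/5}$.
- *Scalar inputs and larger curvature.* For $N\ge\sqrt p$, the minimax regret has order $(p\min\{\kappa,p^{1/4}\})^{-2/5}$. Accuracy can be bought with worse conditioning of the local models, but only up to $\kappa\asymp p^{1/4}$.
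- *Vector inputs.* Convexity alone costs the full factor $N^{2/(d+4)}$, even if the models may be nonsmooth and arbitrarily large.

**Remark 2.** The proofs bound the average risk over a finite family of costs that does not depend on the scheme. The lower bounds therefore also apply to $\mathbb E\,\mathrm{Reg}_T/T$ when models are updated during operation, with at most $p$ ratings per user.

In closed loop, rating points can carry information from other users. They carry none if the feasible set is a prescribed singleton when ratings are collected. Hence the bounds also hold for the closed loop in the worst case over constraint sequences. They do not cover models that are refitted using messages from other users.

### B. Bias of Convex Regression

The obstruction is a bias that is already present for one user.

**Theorem 3.** *Let Assumption 1 hold and let $d\ge2$. Let $\hat U$ be any convex model computed from a seed and $p$ sequentially chosen ratings, with $\mathbb E_U|\hat U(x)|<\infty$ for all $x\in\mathcal X$ and $U\in\mathcal U$. Then*

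$$\sup_{U\in\mathcal U}\int_{\mathcal X}\big|\mathbb E_U\hat U(x)-U(x)\big|\,dx\ge c\,p^{-2/(d+4)}.$$

*Conversely, some convex model satisfies $\sup_{U}\mathbb E_U\int_{\mathcal X}|\hat U-U|\le Cp^{-2/(d+4)}$.*

By contrast, the bias of the unconstrained estimator (3) tends to zero with $h$ for every fixed $p$.

### C. Proofs of the Results

We perturb a quadratic cost by oscillations with parabolic crests. A model that is correct on average must have curvature correlated with these oscillations. A user can examine only a small part of the domain, so this would require very large curvature there. Lemma 1 shows that, for $d\ge2$, large curvature cannot follow the crests.

*Size of a convex function.* Put $R=\gamma/(2L)$, $\ell=R/(8\sqrt d)$, $Q=[0,\ell]^d$ and $Q'=[-2\ell,2\ell]^d$. Define the linear functionals

$$S(f)=\sum_{v\in\{\pm2\ell\}^d}\big(f(v)-f(0)\big),\qquad H_\psi(f)=\ell^{-d}\int f\,\partial_1^2\psi,\quad\psi\in C_c^\infty(\operatorname{int}Q).$$

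Both vanish on affine functions. Let $f$ be convex, and subtract a supporting affine function at $0$. Then $0\le f\le S(f)$ on $Q'$, so $f$ is $S(f)/\ell$-Lipschitz on $Q$. Since $\partial_1^2f$ is a nonnegative measure, it follows that

$$S(f)\ge0,\qquad|H_\psi(f)|\le C\|\psi\|_\infty S(f).\tag{5}$$

*The hard costs.* Fix a nonzero $\chi_0\in C_c^\infty((0,1))$ with values in $[0,1]$. For $\omega\ge1$, let

$$\chi(x)=\prod_{i=1}^d\chi_0(x_i),\qquad\phi(x)=\chi(x)\cos\big(\omega(x_1-x_2^2)\big),$$

omitting $x_2^2$ when $d=1$. Constants that also depend on $\omega$ are written $C_\omega$.

For an integer $k\ge1$, divide $Q$ into $m=k^d$ cells of side $h=\ell/k$. Let $\phi_j$ and $\chi_j$ be the copies of $\phi$ and $\chi$ rescaled to cell $j$. With $\lambda=(\gamma+L)/2$, define

$$U_\theta=\frac\lambda2\|\cdot\|^2-\frac{ah^2}{\omega^2}\sum_{j=1}^m\theta_j\phi_j,\qquad V_\theta=U_\theta+\frac\rho2\|\cdot\|^2,\qquad\theta\in[-2,2]^m.$$

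Since $\|\nabla^2\phi\|\le C\omega^2$, we can fix $a>0$, independent of $\omega$ and $h$, so that every $U_\theta$ belongs to $\mathcal U$. Note that $\nabla U_\theta(0)=0$. We write $\mathbb P_\theta,\mathbb E_\theta$ when all users have cost $U_\theta$.

For $\theta\in\{\pm1\}^m$, put

$$b_j(f)=h^{-d}\int f\,\partial_1^2\phi_j,\qquad H_\theta(f)=\frac1m\sum_j\theta_jb_j(f).$$

Thus $H_\theta$ is $H_\psi$ with $\psi=\sum_j\theta_j\phi_j$. Integration by parts gives

$$b_j(V_\theta)=(\lambda+\rho)\int\phi+a\theta_j\,\omega^{-2}\int(\partial_1\phi)^2.$$

As $\omega\to\infty$, we have $\int\phi\to0$ and $\omega^{-2}\int(\partial_1\phi)^2\to\frac12\int\chi^2$. Hence, for $\omega$ above a constant,

$$H_\theta(V_\theta)\ge c_0:=\frac a4\int\chi^2\qquad\text{for all }\theta\in\{\pm1\}^m.\tag{6}$$

**Lemma 1.** *Let $d\ge2$. There is $K=K(\omega)$, independent of $h$, such that every convex $f$ on $\mathcal X$ satisfies*

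$$\frac1m\sum_{j=1}^m\big[\,|b_j(f)|-K\,S(f)\,\big]^+\le C\omega^{-1/2}S(f).$$

*Proof.* By affine invariance and homogeneity, it suffices to prove that

$$\frac1m\sum_j\big[|b_j(f)|-K'\big]^+\le C\omega^{-1/2}\tag{7}$$

for some $K'(\omega)$, whenever $f$ is convex and $1$-Lipschitz on $Q$.

If $d>2$, then $|b_j(f)|$ is at most the average, over the last $d-2$ coordinates of the cell, of the same quantity for two-dimensional slices of $f$. By Jensen's inequality we may assume $d=2$, with coordinates $(x,y)$.

By extension and mollification, we may take $f$ smooth, convex and $1$-Lipschitz on $\mathbb R^2$. We then add $x^2/2$ to $f$, which changes each $b_j$ by at most $1$.

*Step 1: the partial Legendre transform.* Let

$$G(\tau,y)=\max_x\{\tau x-f(x,y)\},$$

and let $X(\tau,y)$ be the maximizer. The function $G$ is smooth, convex in $\tau$ and concave in $y$. Moreover, $\partial_\tau G=X$ and $|\partial_yG|\le1$. The substitution $\tau=\partial_xf(x,y)$ gives

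$$h^2b_j(f)=\iint_\Omega\phi_j\big(X(\tau,y),y\big)\,d\tau\,dy,\qquad\Omega=[-1,2]\times[0,\ell].\tag{8}$$

Let $\bar G$ be the piecewise linear interpolant of $G$ in $y$, with nodes $0,h,\dots,kh$. Put $D=G-\bar G\ge0$ and $\bar X=\partial_\tau\bar G$. On the strip $ih\le y\le(i+1)h$, concavity gives

$$D(\tau,y)\le h\big(\partial_yG(\tau,ih)-\partial_yG(\tau,(i+1)h)\big).$$

These differences telescope, so $\iint_\Omega D\le6h^2$.

Both $G$ and $\bar G$ are convex in $\tau$, and $\bar G\le G$. For $\Delta>0$, suppressing $y$, we obtain

$$\bar X(\tau)\le\frac{\bar G(\tau+\Delta)-\bar G(\tau)}\Delta\le\frac{G(\tau+\Delta)-G(\tau)+D(\tau)}\Delta\le X(\tau+\Delta)+\frac{D(\tau)}\Delta.$$

The backward difference similarly gives $\bar X(\tau)\ge X(\tau-\Delta)-D(\tau)/\Delta$. Therefore, with $\mathcal I(\tau,y)=[X(\tau-\Delta,y),X(\tau+\Delta,y)]$,

$$X\in\mathcal I,\qquad\operatorname{dist}(\bar X,\mathcal I)\le D/\Delta.\tag{9}$$

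*Step 2: cancellation along lines.* For fixed $\tau$, the graph of $y\mapsto\bar X(\tau,y)$ in a strip is a line segment. If its slope is $s$, it meets at most $|s|+2$ cells. For each of them, $\int\phi_j(\bar X,y)\,dy$ has the form

$$h\int_0^1\chi_0(x_0+sv)\,\chi_0(v)\cos\big(\omega(x_0+sv-v^2)\big)\,dv.\tag{10}$$

We use van der Corput's lemma [20, Ch. VIII, §1.2]. For an amplitude $q$ vanishing at the endpoints, it bounds $|\int qe^{i\Phi}|$ by $C\Lambda^{-1/2}\int|q'|$ if $|\Phi''|\ge\Lambda$. It gives $C\Lambda^{-1}\int|q'|$ if $\Phi'$ is monotone and $|\Phi'|\ge\Lambda$.

In (10), $\int|q'|\le2\int|\chi_0'|$ for every $s$, and $|\Phi''|=2\omega$. If $|s|>4$, we also have $|\Phi'|\ge\omega|s|/2$. Using the first bound for $|s|\le4$ and the second otherwise, the absolute values of (10) in one strip sum to at most $Ch\omega^{-1/2}$. Summing over strips and integrating in $\tau$ yields

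$$\sum_j\Big|\iint_\Omega\phi_j(\bar X,y)\,d\tau\,dy\Big|\le C\omega^{-1/2}.\tag{11}$$

*Step 3: replacing $X$ by $\bar X$.* Let $e_j=\phi_j(X,y)-\phi_j(\bar X,y)$. At each point at most two of the $e_j$ are nonzero, and

$$\sum_j|e_j|\le\min\{2,\ C\omega|X-\bar X|/h\}.$$

Take $\delta=\omega^{-3/2}$ and $\Delta=h/\delta^2$, and split $\Omega$ into three sets.

The set $\Omega_1=\{D>h^2/\delta\}$ has area at most $6\delta$, so $\iint_{\Omega_1}\sum_j|e_j|\le12\delta$. Outside $\Omega_1$, (9) gives $\operatorname{dist}(\bar X,\mathcal I)\le\delta h$.

Let $\Omega_2$ be the part of $\Omega\setminus\Omega_1$ where $\mathcal I$ has length at most $\delta h$. There $|X-\bar X|\le2\delta h$, so $\iint_{\Omega_2}\sum_j|e_j|\le C\omega\delta$.

Let $\Omega_3$ be the rest, and fix $j$ and $y$. If $(\tau,y)\in\Omega_3$ and $e_j\ne0$, then $\mathcal I(\tau,y)$ has length greater than $\delta h$ and meets a fixed interval of length $3h$. As $\tau$ runs through an arithmetic progression of step $2\Delta$, the intervals $\mathcal I(\tau,y)$ have disjoint interiors. At most $3/\delta+2\le5/\delta$ of them can therefore have these two properties. The relevant values of $\tau$ thus have measure at most $10\Delta/\delta$. Since $y$ ranges over one strip,

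$$\iint_{\Omega_3}|e_j|\le20h^2\delta^{-3}\qquad\text{for each }j.$$

Combining these bounds with (8) and (11) gives $h^2\sum_j[|b_j|-20\delta^{-3}]^+\le C\omega^{-1/2}$. As $mh^2=\ell^2$, this proves (7) with $K'=1+20\omega^{9/2}$. ∎

The next lemma bounds the correlation between the models and the oscillations. It assumes only a first moment, so it also covers models that are very large on rare, highly informative data.

**Lemma 2.** *Let $\Gamma\subseteq\{\pm1\}^m$ satisfy $\Gamma=-\Gamma$ and $|\Gamma|\ge2^{m-1}$. Let $f_n$ be a convex function determined by the ratings of user $n$ and the seed, which may be fixed or random. Put $f=\sum_nf_n$, and suppose that $\mathbb E_{s\theta}S(f)\le A$ for all $\theta\in\Gamma$ and $s\in\{1,2\}$. Let*

$$\bar H=\frac1{|\Gamma|}\sum_{\theta\in\Gamma}\mathbb E_\theta H_\theta(f),\qquad I=\frac{a^2ph^4}{\sigma^2}.$$

*(a) If $d\ge2$, then $\bar H\le CA\omega^{-1/2}+C_\omega A\sqrt{(I+1)/m}$.*

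*(b) If $d=1$ and each $f_n$ has curvature in $[0,(\kappa+\rho)/N]$, then $\bar H\le C\sqrt{A(\kappa+\rho)(I+1)/m}$.*

*Proof.* Let $P_\theta$ be the law of the data of one user, including the seed. Its likelihood is a product of Gaussian densities, also under sequential sampling. The $\phi_j$ have disjoint supports. Hence, for $\theta\in\{\pm1\}^m$ and $|s|\le2$,

$$\frac{dP_{s\theta}}{dP_0}=\exp\Big(s\,\theta^\top\zeta-\frac{s^2}2\hat I\Big),\qquad0\le\hat I\le I,\tag{12}$$

where $\zeta\in\mathbb R^m$ and $\hat I$ are functions of the data alone. In particular,

$$\theta^\top\zeta=\frac32\hat I+\log\frac{dP_{2\theta}}{dP_\theta}\le\frac32I+\frac{dP_{2\theta}}{dP_\theta}.\tag{13}$$

Give $\theta$ the uniform law $\pi_0$ on $\Gamma$. Its posterior given the data of this user is $\pi(\theta)\propto\pi_0(\theta)e^{\theta^\top\zeta}$. Symmetry of $\Gamma$ gives $\mathbb E_{\pi_0}e^{\theta^\top\zeta}\ge1$, so $\mathrm{KL}(\pi\|\pi_0)\le\mathbb E_\pi\theta^\top\zeta$.

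For $\beta\in\mathbb R^m$ and $t>0$, the size of $\Gamma$ gives $\mathbb E_{\pi_0}e^{t\theta^\top\beta}\le2e^{t^2\|\beta\|^2/2}$. The Gibbs inequality $\mathbb E_\pi g\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^g$ and (13) now yield

$$t\,\mathbb E_\pi\theta^\top\beta\le\frac32I+\log2+\mathbb E_\pi\frac{dP_{2\theta}}{dP_\theta}+\frac{t^2}2\|\beta\|^2.$$

Take $\beta=\beta_n$, a bounded function of the data of user $n$. Multiply by $S_n=S(f_n)$, take the expectation $\bar{\mathbb E}$ over $\theta\sim\pi_0$ and the data, and sum over $n$. The likelihood-ratio term becomes the average of $\mathbb E_{2\theta}S(f)$ over $\Gamma$, which is at most $A$. The first three terms therefore contribute at most $2A(I+1)$. Optimizing over $t$ gives

$$\sum_n\bar{\mathbb E}\big[S_n\theta^\top\beta_n\big]\le2\Big(A(I+1)\sum_n\bar{\mathbb E}\big[S_n\|\beta_n\|^2\big]\Big)^{1/2}.\tag{14}$$

When $S_n=0$, all $b_j(f_n)$ vanish and we take $\beta_n=0$.

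For (a), let $\beta_{n,j}$ be $b_j(f_n)/S_n$ clipped to $[-K,K]$. Lemma 1 gives

$$H_\theta(f_n)\le S_n\theta^\top\beta_n/m+C\omega^{-1/2}S_n.$$

The last sum in (14) is at most $AmK^2$, and (a) follows.

For (b), take $\beta_{n,j}=b_j(f_n)/S_n$. We have $|b_j(f_n)|\le(\kappa+\rho)/N$, and $\sum_j|b_j(f_n)|\le CmS_n$ by (5). Thus $S_n\|\beta_n\|^2\le Cm(\kappa+\rho)/N$. The left side of (14) equals $m\bar H$, which proves (b). ∎

Two further lemmas convert small regret into statements about the expected models.

**Lemma 3.** *Let $F\in\mathcal U$ with $\nabla F(0)=0$, and let $\hat F$ have curvature in $[-\rho,\infty]$. If $\mathcal L\le c$, then*

$$\|\nabla\hat F-\nabla F\|\le\gamma\ \text{ a.e. on }Q',\qquad\int_{Q'}\|\nabla\hat F-\nabla F\|^2\le C\mathcal L.$$

*Proof.* For $\|y\|\le R$ we have $\nabla F(y)\in\mathcal P$. Define $D(y)=\|\hat x(\nabla F(y))-y\|$ there, and $D=0$ elsewhere. We have $r(\nu)\ge\frac\gamma2\|\hat x(\nu)-x^*(\nu)\|^2$, and $x^*$ is $1/\gamma$-Lipschitz. Changing variables gives $\int D^2\le C\mathcal L$.

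Let $x\in Q'$ be a point where $e=\nabla\hat F(x)-\nabla F(x)$ exists and is nonzero. Put

$$u=\frac e{\|e\|},\qquad s=\frac{\min\{\|e\|,\gamma\}}{10(L+\rho)}.$$

Take any $y$ with $\|y-x-su\|\le s/4$. Then $\|y\|\le R$. Let $\nu=\nabla F(y)$, $\hat x=\hat x(\nu)$ and $v=(\nabla\hat F(x)-\nu)/\|e\|$, so that $\|v-u\|\le1/8$. The optimality of $\hat x$ and the curvature bound give

$$v^\top(\hat x-x)\le\frac\rho{2\|e\|}\|\hat x-x\|^2.$$

If $D(y)\le s/4$, then $\|\hat x-x-su\|\le s/2$. The left side would be at least $\frac78s-\frac9{16}s=\frac5{16}s$, and the right side at most $\frac9{80}s$. This is impossible.

Hence $D>s/4$ on a ball of radius $s/4$ lying within distance $5s/4$ of $x$. It follows that $s^{d+2}\le C\mathcal L$, which forces $\|e\|<\gamma$ when $\mathcal L$ is small. It also follows that the Hardy–Littlewood maximal function satisfies $D^*(x)\ge5^{-d}s/4\ge c\|e\|$. The maximal inequality $\int(D^*)^2\le C\int D^2$ completes the proof. ∎

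For a scheme with curvature in $[-\rho,\infty]$, put $\tilde f_n=(\hat U_n+\frac\rho2\|\cdot\|^2)/N$. By Lemma 3, there is a constant $S_0$, independent of $\omega$ and $h$, such that $S(\sum_n\tilde f_n)\le S_0$ whenever $F=U_\theta$ and $\mathcal L\le c$. Define

$$f_n=\tilde f_n\,\mathbf 1\{S(\tilde f_n)\le S_0\},\qquad f=\sum_nf_n.\tag{15}$$

**Lemma 4.** *Fix the seed, $\theta\in[-2,2]^m$ and $0<\epsilon\le c$. Suppose that $\mathbb P_\theta(\mathcal L>\epsilon h^2)\le\epsilon$. Then $\mathbb E_\theta S(f)\le4S_0$. Moreover, if $|\psi|\le2$ and $|\partial_1\psi|\le C_\omega/h$, then*

$$|\mathbb E_\theta H_\psi(f)-H_\psi(V_\theta)|\le C_\omega\sqrt\epsilon.$$

*Proof.* Let $\mathcal G=\{\mathcal L\le\epsilon h^2\}$. Each $S(\tilde f_n)$ is nonnegative, so no truncation occurs on $\mathcal G$. There, $f-V_\theta=\hat F-F$ and $Z:=S(f)\le S_0$.

With the seed fixed, $Z$ is a sum of independent variables in $[0,S_0]$. Thus $\operatorname{Var}Z\le S_0\mathbb EZ$. If $\mathbb EZ>S_0$, Chebyshev's inequality gives

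$$\frac12\le\mathbb P_\theta(Z\le S_0)\le\frac{S_0\,\mathbb EZ}{(\mathbb EZ-S_0)^2}.$$

Hence $\mathbb EZ\le4S_0$ and $\mathbb EZ^2\le20S_0^2$.

On $\mathcal G$, integration by parts and Lemma 3 give $|H_\psi(f-V_\theta)|\le C_\omega h^{-1}\sqrt{\mathcal L}\le C_\omega\sqrt\epsilon$. Outside $\mathcal G$, (5) gives $|H_\psi(f-V_\theta)|\le C(Z+1)$. By the Cauchy–Schwarz inequality, this contributes at most $C\sqrt\epsilon$ to the expectation. ∎

#### 1) Proof for Proposition 1

If $\hat F$ is differentiable and $\mu$-strongly convex, the optimality condition in (2) gives

$$\|\hat x(\nu)-x^*(\nu)\|\le\mu^{-1}\big\|(\nabla\hat F-\nabla F)(x^*(\nu))\big\|.$$

Also $r(\nu)\le\frac L2\|\hat x(\nu)-x^*(\nu)\|^2$. The substitution $\nu=\nabla F(x)$ has Jacobian at most $L^d$, so

$$\mathcal L\le C\int_{\mathcal X}\|\nabla\hat F-\nabla F\|^2.\tag{16}$$

On $\mathcal X$, the mean of (3) is the convolution of $U_n$ with the rescaled kernel. Its gradient therefore has bias at most $Lh$, and variance at most $C/(ph^{d+2})$. Averaging over users preserves the bias bound and divides the variance bound by $N$. The map $\Pi$ is nonexpansive and fixes both $\nabla U_n$ and $\nabla F$. The two choices of $h$ give the two claims, using Jensen's inequality over users for the second. ∎

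#### 2) Proof for Theorem 1

The middle inequality holds by inclusion, and the last follows from Proposition 1.

For the lower bound, suppose that the average of $\mathbb E_{s\theta}\mathcal L$ over $\theta\in\{\pm1\}^m$ and $s\in\{1,2\}$ is at most $\epsilon^2h^2/8$. By Markov's inequality, there is a value of the seed for which

$$q(\theta)=\sum_{s\in\{\pm1,\pm2\}}\mathbb P_{s\theta}(\mathcal L>\epsilon h^2\mid\text{seed})$$

has average at most $\epsilon/2$. Fix that value. The set $\Gamma=\{\theta:q(\theta)\le\epsilon\}$ is symmetric and contains at least half of the cube.

By Lemma 4, the functions (15) satisfy the hypotheses of Lemma 2 with $A=4S_0$. Lemma 4 and (6) also give

$$\bar H\ge c_0-C_\omega\sqrt\epsilon.\tag{17}$$

We now choose the constants in order. First, take $\omega$ so large that (6) holds and the first term in Lemma 2(a) is at most $c_0/4$. Next, take $\epsilon$ so small that (17) gives $\bar H\ge3c_0/4$. Finally, let $k=\lceil Mp^{1/(d+4)}\rceil$. Then

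$$\frac{I+1}m\le CM^{-(d+4)}+M^{-d},$$

so a large constant $M$ makes the second term in Lemma 2(a) at most $c_0/4$.

This gives $\bar H\le c_0/2$, a contradiction. The average risk therefore exceeds $\epsilon^2h^2/8\ge cp^{-2/(d+4)}$. ∎

#### 3) Proof for Theorem 2

*The lower bound $p^{-1/2}$.* Let $\psi=\sum_j(\chi_j+\phi_j)$. Then $0\le\psi\le2$, so $H_\psi$ is nonnegative on convex functions. For $s\in\{0,\pm1\}$, we have $H_\psi(V_{s\mathbf 1})=y_0+sy_1$, where

$$y_0=(\lambda+\rho)\int(\chi+\phi),\qquad y_1=a\omega^{-2}\int\phi'(\chi'+\phi').$$

Here $0\le y_0\le2(\lambda+\rho)$. Fix $\omega$ so large that $y_1\ge c_0$.

Suppose that the average risk at these three costs is at most $\epsilon^2h^2/3$. Then some value of the seed satisfies the hypothesis of Lemma 4 at all three. By (12), $\sqrt{dP_{\mathbf 1}\,dP_{-\mathbf 1}}\ge e^{-I/2}dP_0$ for each user. Applying the Cauchy–Schwarz inequality over the data of each user, and then over users, gives

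$$\big(\mathbb E_0H_\psi(f)\big)^2\le e^I\,\mathbb E_{\mathbf 1}H_\psi(f)\ \mathbb E_{-\mathbf 1}H_\psi(f).$$

For $I\le1$, Lemma 4 turns this into

$$y_0^2\le e^I(y_0^2-y_1^2)+C_\omega\sqrt\epsilon.$$

This is false when $I$ and $\epsilon$ are below suitable constants. Taking $k=\lceil Mp^{1/4}\rceil$ with $M$ large makes $I$ small enough. The risk is thus at least $cp^{-1/2}$.

*The lower bound $(p\kappa)^{-2/5}$.* If $\kappa\ge p^{1/4}$, this follows from the previous bound. Otherwise, repeat the proof for Theorem 1 up to (17), with $\omega$ satisfying (6) and $\epsilon$ small. Take $k=\lceil M(p\kappa)^{1/5}\rceil$. Since $L\le\kappa\le p^{1/4}$,

$$\frac{(\kappa+\rho)(I+1)}m\le C(M^{-5}+M^{-1}).$$

For large $M$, Lemma 2(b) contradicts (17). The risk is therefore at least $ch^2\ge c(p\kappa)^{-2/5}$.

*The upper bound.* Replacing $\kappa$ by $\min\{\kappa,\max\{L,p^{1/4}\}\}$ changes the claimed bound by at most a factor of $2$, so we may assume $\kappa<\infty$. Since $\mathcal L$ is bounded, we may also assume $p\ge2J$. We analyze Algorithm 1.

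The function $W_n$ has curvature in $[\mu,L-\mu]$, and $|W_n'|\le L$ on $\mathcal X$. The points $\xi_j=(W_n')^{-1}(\tau_j)$ lie in $[-R_0,R_0]$ and satisfy $\xi_{j+1}-\xi_j\ge w$.

In step 2, $g_i$ estimates $W_n'(y_i)-\tau_j$ with conditional bias at most $Li^{-1/4}$ and second moment at most $Ci^{1/2}$. Put $a_i=\mathbb E(y_i-\xi_j)^2$. Strong convexity gives

$$a_{i+1}\le a_i-\frac2{\mu i}\big(\mu a_i-Li^{-1/4}\sqrt{a_i}\big)+Ci^{-3/2}\le\Big(1-\frac1i\Big)a_i+Ci^{-3/2}.$$

Multiplying by $i$ and summing gives $a_{i+1}\le Ci^{-1/2}$. The vector $(\xi_j)$ is feasible in step 3, so the projection does not increase the error:

$$\frac1J\sum_j\mathbb E(\eta_j-\xi_j)^2\le C\sqrt{J/p}.$$

Draw $j$ uniformly from $\{1,\dots,J\}$ and $v$ uniformly from $[0,1]$, independently of everything else. Let $\Phi$ and $\hat\Phi$ be the distribution functions of $\Xi=\xi_j$ and $\hat\Xi=\eta_j+wv$. The random price $\tau_j$ is uniform on $[-L,L]$. Hence $\Phi$ is $\frac12$-Lipschitz, and on $\mathcal X$,

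$$U_n'(x)=\mu x-L+2L\Phi(x),\qquad\mathbb E\hat U_n'(x)=\mu x-L+2L\hat\Phi(x).$$

Let $\mathcal B$ be the region between the graphs of $\Phi$ and $\hat\Phi$. We have $|\Phi(x)-q|\le\frac12|x-\Phi^{-1}(q)|$ for $0<q<1$, so Fubini's theorem gives

$$\int(\Phi-\hat\Phi)^2dx=2\iint_{\mathcal B}|\Phi(x)-q|\,dq\,dx\le\frac12\int_0^1\big(\Phi^{-1}(q)-\hat\Phi^{-1}(q)\big)^2dq\le\frac12\mathbb E(\Xi-\hat\Xi)^2.$$

The last step uses the optimality of the quantile coupling for quadratic cost. The integrated squared bias of $\hat U_n'$ is therefore at most

$$C\big(\sqrt{J/p}+(J\kappa)^{-2}\big)\le C\big((p\kappa)^{-2/5}+p^{-1/2}\big).$$

By Jensen's inequality, the same bound holds for $\hat F'$. The variables $\hat U_n'(x)-\mu x$ are independent across users and bounded by $L$, so $\operatorname{Var}\hat F'(x)\le L^2/N$. Inequality (16) completes the proof. ∎

#### 4) Proof for Theorem 3

Take $\rho=0$, and suppose that the integrated bias is at most $\epsilon h^2\le1$ at every $U_\theta$. The function $\bar U_\theta=\mathbb E_\theta\hat U$ is convex and has $L^1(\mathcal X)$ norm at most $C$. It is therefore bounded by a constant on the interior cube $Q'$. Hence $\mathbb E_\theta S(\hat U)=S(\bar U_\theta)\le A$, with $A$ independent of $\omega$ and $h$.

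On $Q'$, the convex function $\hat U$ is bounded in absolute value by a constant times the sum of its absolute values at the center and the vertices. Fubini's theorem therefore applies, and (6) gives

$$\mathbb E_\theta H_\theta(\hat U)=H_\theta(\bar U_\theta)\ge c_0-C_\omega h^{-2}\int_Q|\bar U_\theta-U_\theta|\ge c_0-C_\omega\epsilon$$

for $\theta\in\{\pm1\}^m$. Apply Lemma 2(a) with $N=1$, $f_1=\hat U$, a random seed and $\Gamma=\{\pm1\}^m$. Choosing $\omega$, $\epsilon$ and $k$ as in the proof for Theorem 1 gives a contradiction, with $h^2\asymp p^{-2/(d+4)}$.

For the converse, the estimator (3) has bias at most $Lh^2/2$ and variance at most $C/(ph^d)$. Take $h=p^{-1/(d+4)}$ and project it in $L^2(\mathcal X)$ onto the restrictions of the functions in $\mathcal U$. ∎

## V. Conclusions

We determined the cost of requiring each user's preference model to be convex. For vector inputs, the requirement removes the entire minimax benefit of having many users. For scalar inputs, a benefit of up to $p^{1/4}$ users survives, but only with ill-conditioned models. Imposing the shape constraint on the sum avoids the loss and does not require the users to disclose individual ratings.

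These are worst-case results for smooth, strongly convex costs, and they use the known price term to fix the scale of the models. We have not determined the rates for costs with more derivatives, the sharp dependence on $\rho$, or the scalar rate for small crowds when $\kappa$ grows with $p$.
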